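# Hitting Undirected Bad Even Cycles in Single-Exponential Time: Deletion Backdoors for Answer-Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion backdoor of an answer-set program is a set of atoms whose removal leaves a program in a tractable class. Fichte introduced the class no-BEC of normal programs without undirected bad even cycles, and showed that deletion backdoors of size at most $k$ to this class can be found in time $n^{k+O(1)}$. The problem was later shown to be fixed-parameter tractable by means of graph minor theory. We give a deterministic algorithm with running time $2^{O(k)}n^{O(1)}$. The same bound holds for the more general graph problem Subset Even Cycle Transversal. Consequently, all answer-sets of a disjunctive program can be listed in time single-exponential in the size of its smallest deletion no-BEC-backdoor, even if no backdoor is supplied.

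## 1 Introduction

In answer-set programming (ASP) a search problem is written as a logic program whose stable models are the solutions. Reasoning with such programs is hard in general, but becomes easy when certain cyclic dependencies between atoms are absent. The backdoor approach of Fichte and Szeider [6] extends this tractability to programs in which a few atoms account for all offending cycles. A known backdoor of size $k$ yields the answer-sets in time $2^{O(k)}n^{O(1)}$. Finding the backdoor may be much more expensive.

Fichte [5] proposed target classes that depend on the parity of the negative edges on a cycle. The largest undirected one, no-BEC, excludes only the cycles with a positive even number of negative edges. Its subclass no-EC also excludes cycles without negative edges. Theorem 3 of [5] finds strong and deletion backdoors to both classes by trying all sets of $k$ atoms.

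For strong backdoors of unrestricted programs the problem is W[2]-hard [5, 6]. For deletion backdoors, Fichte and Szeider [6] obtained fixed-parameter tractability from results on graphs. The class no-EC leads to Even Cycle Transversal, which has single-exponential algorithms [1, 14]. The class no-BEC leads to **Subset Even Cycle Transversal**: given a graph, a vertex set $S$ and an integer $k$, find at most $k$ vertices that meet every cycle of even length through a vertex of $S$. Kakimura, Kawarabayashi and Kobayashi [10, 11] solved this problem in time $f(k)n^{O(1)}$ using graph minor theory. Jacob, Bellitto, Defrain and Pilipczuk [8] solved it in time $2^{O(w\log w)}n$ on graphs of treewidth $w$, but treewidth is not bounded in terms of $k$. To our knowledge no bound single-exponential in $k$ was known, even for the special case needed in ASP.

### Contribution

We give deterministic algorithms with running time $2^{O(k)}n^{O(1)}$ for the following tasks.

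1. Solving Subset Even Cycle Transversal in undirected graphs (Theorem 1).
2. Finding a deletion no-BEC-backdoor of size at most $k$ of a disjunctive program (Theorem 2).
3. Listing the answer-sets of a program that has such a backdoor, without being given one (Theorem 3).

The constant in the exponent is large and has not been optimized. We prove nothing new about detecting strong backdoors or backdoors to directed classes.

We use iterative compression [15] and important separators [2, 13]. The plan of first bounding the number of terminals and then branching follows Cygan et al. [3] and Jansen and Roy [9]. From [9] we also take the idea of deleting all but one vertex of an important separator. Both of those algorithms take time $2^{O(k\log k)}n^{O(1)}$, for different problems.

We need three further ingredients. Lemma 2 enlarges a region while preserving parities. It is related in purpose to the persistence arguments of [7] and the important balanced subgraphs of [4], but it has to tolerate odd cycles behind cut vertices. Lemma 5 selects the next place to branch at constant amortized cost. Lemma 9 allows us to branch down to $O(k)$ terminals.

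## 2 Formal Background

A *program* $P$ is a finite set of rules
$$x_1\vee\dots\vee x_l\leftarrow y_1,\dots,y_m,\neg z_1,\dots,\neg z_q .$$
The atoms $x_i$ form the *head*, the $y_i$ the *positive body*, and the $z_i$ the *negative body*. The program is *normal* if each head has at most one atom.

For a set $M$ of atoms, $P^M$ is obtained by discarding the rules whose negative body meets $M$ and erasing the remaining negative bodies. The set $M$ is an *answer-set* if it is a minimal model of $P^M$. Throughout, $n$ is the size of the input.

### 2.1 Deletion Backdoors and Target Classes

The program $P-X$ results from erasing all occurrences of atoms of $X$. If it belongs to a class $\mathcal C$, then $X$ is a *deletion $\mathcal C$-backdoor*.

The directed dependency graph has an arc from each head atom of a rule to each body atom of that rule. An arc is *negative* if it arises from a negative body. The *undirected dependency graph* $U_P$ is obtained by subdividing each negative arc with a *negative vertex* and forgetting directions.

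A cycle of $U_P$ is *bad* if it has a negative vertex, and *even* if it has an even number of them. The classes no-C, no-BC, no-EC and no-BEC consist of the normal programs for which $U_P$ has no cycle, no bad cycle, no even cycle and no bad even cycle, respectively.

**Example 1.** The program $\{a\leftarrow\neg b;\ b\leftarrow\neg c;\ c\leftarrow\neg a\}$ is in no-BEC. Adding $a\leftarrow c$ creates a cycle with two negative vertices. The set $\{b\}$ is then a deletion no-BEC-backdoor, although a bad cycle through $a$ and $c$ survives.

### 2.2 Graphs and Separators

Graphs have no loops, but may have parallel edges. Two parallel edges form a cycle. We write $N(A)$ for the set of neighbours of $A$ outside $A$, and $N[A]=A\cup N(A)$. A *theta* consists of three internally disjoint paths between two distinct vertices.

If edges carry parities in $\mathbb Z_2$, the parity of a path or cycle is the sum over its edges. A vertex set is *balanced* if it induces no odd cycle. Equivalently, it has a colouring by $\mathbb Z_2$ in which the parity of each induced edge is the sum of the colours of its ends.

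We say that an object *can be guessed with $m$ bits* if a deterministic procedure outputs it for a suitable advice string, reading at most $m$ bits of that string and using time $2^{O(m)}n^{O(1)}$. We describe such procedures by their behaviour on correct advice. At the end we try all strings, abort runs that exceed the bounds or reach an undefined step, and verify the outputs.

We use the bound on important separators in the following form.

**Proposition 1** ([2, 13]). *Given a vertex $s$, a vertex set $B$ and $p\ge0$, one can compute in time $4^pn^{O(1)}$ a family of at most $4^p$ connected sets $K'\ni s$ with $N[K']\cap B=\emptyset$ that has the following property. Every connected $K\ni s$ with $N[K]\cap B=\emptyset$ and $|N(K)|\le p$ is contained in a member $K'$ with $|N(K')|\le|N(K)|$.*

Thus $K'$ can be guessed with $O(|N(K)|+1)$ bits.

## 3 Parity Cycles

An *instance* is a graph $G$ with edge parities and an independent set $T$ of *terminals*, each of degree at most two. Some terminals may be designated *wild*. A cycle is *forbidden* if it contains a wild terminal, or if it is even and contains a terminal.

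An instance without forbidden cycles is *clean*. A *solution* is a set $X$ of non-terminals such that $G-X$ is clean, and $\mathrm{opt}(G)$ is the minimum size of a solution. A connected set is *pendant* if its neighbourhood is empty or consists of one non-terminal.

The first lemma is essentially contained in [8, Lemma 3.1].

**Lemma 1.**

(a) *A clean instance has no theta in which two of the three paths contain a terminal.*

(b) *In a clean instance, a cycle with a terminal contains all terminals of its block.*

(c) *Let $r$ be a vertex of degree two that lies on a cycle. All cycles through $r$ are even if and only if the block of $r$ is balanced.*

*Proof.* (a) All three cycles of such a theta contain a terminal, and their parities sum to zero. So one of them is forbidden.

(b) A missing terminal of the block lies on a path that meets the cycle exactly in its two distinct ends. This contradicts (a).

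(c) If the block has an odd cycle avoiding $r$, join $r$ to it by two paths that share only $r$. The two arcs give cycles through $r$ of different parities. The converse is immediate. ∎

Cleanness can therefore be tested in polynomial time. For each terminal on a cycle, check that it is not wild, flip the parity of one of its edges, and apply (c).

### 3.1 Enlarging Regions

In this subsection $J$ is a graph with edge parities and two non-adjacent vertices $r$ and $b$. A *region* is a connected set $A\ni r$ with $b\notin N[A]$. Put $d(A)=|N(A)|$, and let $\kappa(A)$ be the minimum of $d$ over all regions containing $A$. Regions attaining this minimum are *$A$-minimum*. We call $A$ *tight* if $d(A)=\kappa(A)$.

A set $S\subseteq N(A)$ is *linked* if $J-A$ has $|S|$ paths from $S$ to $b$ that share only $b$. By Menger's theorem and augmenting paths, every linked set extends to one of the maximum size $\kappa(A)$. A flow computation finds such an extension. It also finds the unique inclusion-minimal $A$-minimum region, which we denote by $\mathrm{cl}(A)$.

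**Definition 1.** Let $R$ be a region and $Y\subseteq N(R)$. A *core* of $(R,Y)$ is a connected balanced set $C$ with $N[r]\cup Y\subseteq C\subseteq R\cup Y$ such that every component of $J[(R\cup Y)\setminus C]$ has exactly one neighbour in $C$. Such a component is an *appendage*, and that neighbour is its *anchor*.

Anchors lie in $R\setminus\{r\}$. A path in $R\cup Y$ between two vertices of $C$ stays in $C$. In particular, all cycles through $r$ in $R\cup Y$ are even.

**Lemma 2.** *Let $R$ be a tight region, let $Y\subseteq N(R)$ with $|Y|\le1$, and suppose that $(R,Y)$ has a core. Given $J,r,b$, we can guess with $O(d(R)+1)$ bits a region $R'\supseteq R$ and a set $Y'\subseteq N(R')$ such that $(R',Y')$ has a core and*
$$d(R')=d(R),\qquad |Y'|=|Y|,\qquad Y'\cap N(R)\subseteq Y .$$

*Proof.* Let $p=d(R)$. Fix $p$ paths witnessing that $N(R)$ is linked, and call them *escape paths*. Let $L$ be the one starting in $Y$, with $L=\emptyset$ if $Y=\emptyset$.

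A region $R'\supseteq R$ with $d(R')=p$ is tight and has exactly one neighbour on each escape path. Call it *good* if $(R',N(R')\cap L)$ has a core. Any good region satisfies the lemma.

Replace $R$ by a maximal good region, replace $Y$ by $N(R)\cap L$, and shorten the escape paths accordingly. Fix a core $C$, and put $\hat R=R\cup Y$ and $Z=N(R)\setminus Y$. It suffices to guess $N(R)$, since this determines $R$ and leaves at most $p+1$ choices for $Y$. Call a set *scattered* if no appendage contains two of its vertices.

**Claim 1.** *Let $A\subseteq R$ be a region with a scattered linked set $S$ of size $\kappa(A)$, and let $A'$ be $A$-minimum. Then $\mathrm{cl}(A)\subseteq R$ and $N(A')$ is scattered. If $N[A']$ is balanced, then $A'\subseteq R$.*

Let $A^\circ$ be the component of $J[R\cap A']$ containing $A$. Submodularity and tightness of $R$ give
$$\kappa(A)\le d(A^\circ)\le|N(R\cap A')|\le d(R)+d(A')-d(R\cup A')\le\kappa(A).$$
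So equality holds throughout. In particular $\mathrm{cl}(A)\subseteq A^\circ\subseteq R$ and $d(R\cup A')=d(R)$. The submodular inequality holds vertex by vertex, so equality also gives
$$\big(N(A')\cap N[R]\big)\cup\big(N(R)\cap A'\big)\subseteq N(A^\circ).\tag{1}$$
Every other component of $J[R\cap A']$ has a neighbour in $R\cap N(A')$, because $R$ is connected. With (1), this shows that $\hat R\cap N[A']$ is connected.

Each path linking $S$ to $b$ has exactly one vertex in $N(A')$ and exactly one in $N(A^\circ)$. If the former lies in $\hat R$, the two coincide by (1), and the segment up to that vertex lies in $\hat R$. Suppose that two such segments end in an appendage $K$ with anchor $c$. One of them avoids $c$ and so starts in $K$. This forces $c\in A$. Hence both avoid $c$ and start in $K$, which is impossible. Thus $N(A')$ is scattered.

Now let $N[A']$ be balanced. We show that $R'=R\cup A'$ is good, which proves the claim by maximality. Put $Y'=N(R')\cap L$. Either $Y'=Y$, or $Y\subseteq A'$ and $Y'\subseteq N(A')\setminus N[R]$. Let $V'=R'\cup Y'$ and $M=V'\cap N[A']$. Then $M$ is connected and balanced, $V'=\hat R\cup M$, and every edge of $J[V']$ lies within $\hat R$ or within $M$. We check that $C\cup M$ is a core of $(R',Y')$.

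Since $\hat R\cap M$ is connected and contains $r$, the set $C\cap M$ is connected, and $M$ contains the anchor of each appendage that it meets. By the first fact, the colourings of $C$ and $M$ can be chosen to agree on $C\cap M$. By the second, no edge joins $C\setminus M$ to $M\setminus C$. So $C\cup M$ is connected and balanced.

A component of $J[V'\setminus(C\cup M)]$ lies in an appendage $K$, say with anchor $c$. Its neighbours in $V'$ belong to $(K\cap N(A'))\cup(\{c\}\setminus A')$. The first of these sets has at most one element. If it is non-empty, then $c\in A^\circ$ by (1), and the second set is empty. So the component has exactly one neighbour in $V'$. This proves Claim 1.

**Claim 2.** *Given a vertex of an appendage $K$, we can guess $Z_K=N(K)\cap Z$ with $O(|Z_K|+1)$ bits.*

Apply Proposition 1 with $B=\{r,b\}$ to guess $K'\supseteq K$ with $|N(K')|\le|Z_K|+1$. The set $N(K')$ meets $R$, and it meets every escape path starting in $Z_K$. Hence it consists of one vertex $c'\in R$ and one vertex on each of these paths. Consequently $N[K']$ avoids all other escape paths, including $L$.

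It follows that $R\cup K'$ is a region with at most $d(R)$ neighbours, and that $c'$ is the only neighbour of $K'$ in $\hat R$. We have $c'\in C$, because $C$ connects the anchor of $K$ to $r$. So $C\setminus K'$ is a core of $(R\cup K',Y)$. By maximality $K'\subseteq R$, and thus $N(K')=Z_K\cup\{c'\}$. Guessing $c'$ proves Claim 2.

**The search.** We modify $J$ in three ways.

- We *delete* a vertex known to be in $Z$, and drop its escape path.
- We *pin* the vertex of $Y$ by joining it to $b$. The new edge becomes its escape path.
- We *trim* a component of $J-c$, for some $c\ne r$, that contains neither $r$ nor $b$.

Trimming removes no vertex of $N(R)$ or of an escape path, since such a vertex has paths to $r$ and to $b$ that are otherwise disjoint. After each modification, what remains of $R$ is tight, and what remains of $C$ is a core. Maximality also persists: a larger good region would have been good before, after adding the trimmed component if the region contains $c$.

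We trim exhaustively at all times, which needs no advice. Hence $Z_K\neq\emptyset$ for every appendage $K$. To *discard* $K$ means to guess $Z_K$ by Claim 2 and delete it.

We maintain a region $A\subseteq R$ and a scattered linked set $S\subseteq N(A)$, starting from $A=\{r\}$ and $S=\emptyset$. When a vertex is deleted, we drop the at most one member of $S$ whose path used it. Trimming may shrink $A$, but does not affect these paths. We repeat the first applicable step below.

1. If $|S|<\kappa(A)$, choose $s\notin S$ such that $S\cup\{s\}$ is linked. Guess whether $s$ lies in an appendage. If so, discard the appendage. Otherwise add $s$ to $S$.

2. If $N[\mathrm{cl}(A)]$ is unbalanced, take a spanning tree of it in which the vertices of $N(\mathrm{cl}(A))$ are leaves. Some fundamental cycle is odd, and at most two of its vertices lie outside $\mathrm{cl}(A)\subseteq R$. Guess whether one of these is in $Z$, and if so guess and delete it. Otherwise the cycle lies in $\hat R$ and has at most one vertex in $C$. Among two of its vertices guess one in an appendage, and discard that appendage.

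3. Start with $A'=\mathrm{cl}(A)$. While some $v\in N(A')\setminus N(b)$ makes $\mathrm{cl}(A'\cup\{v\})$ an $A$-minimum region with balanced closed neighbourhood, replace $A'$ by that region. Then set $A:=A'$ and $S:=N(A')$, as Claim 1 permits.

   If $N(A)\subseteq N(b)$, then $A=R$ and we stop. Otherwise choose $v\in N(A)\setminus N(b)$ and guess whether it lies in $Z$, $Y$ or $R$. Accordingly delete it, pin it, or *absorb* it by moving it from $S$ to $A$.

On termination, the desired boundary consists of $N(A)$ and the deleted vertices.

At most $p$ vertices are deleted or pinned. We always have $|S|\le\kappa(A)\le p$, and $\kappa(A)$ decreases only through deletions, by at most one per vertex. If an absorption leaves $\kappa(A)$ unchanged, then $N[\mathrm{cl}(A)]$ is unbalanced afterwards, by the stopping condition in Step 3. So from one absorption to the next, $\kappa(A)$ increases or a vertex is deleted.

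There are therefore $O(p+1)$ absorptions, and hence $O(p+1)$ additions to $S$. Each step uses $O(1)$ bits plus $O(1)$ bits per deleted vertex. ∎

### 3.2 Instances with Few Terminals

**Definition 2.** Let $X$ be a solution and $H=G-X$. A *piece* of $H$ is a set $R$ of one of the following kinds.

- A *stub* is a single terminal of degree at most one in $H$.
- A *link* consists of a component $Q$ of $H-T$ and its terminal neighbours, provided that exactly one or two edges join $Q$ to $T$ and no two of them end in the same terminal.
- A *ring* is a pendant set of $H$ with exactly one terminal $t$, where $t$ lies on a cycle of $H$ and the block of $t$ contains $N_H(R)$.

The *weight* of a link is $|N_G(Q)\cap X|$. The weight of a stub or ring is $|N_G(R)\cap X|$.

**Lemma 3.** *If $T\ne\emptyset$, then $H$ has a piece.*

*Proof.* Assume that there is no stub. Let $R$ be an inclusion-minimal pendant set of $H$ containing a terminal. It is not a component of $H$, since deleting a neighbour of a terminal would then give a smaller such set. So $N_H(R)=\{y\}$ for some $y$.

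By minimality, no non-terminal of $R$ separates a terminal of $R$ from $y$. No terminal does so either, since one of its neighbours would too. Hence each terminal of $R$ shares a block of $H[R\cup\{y\}]$ with $y$. As $R$ is connected, there is only one block containing $y$.

If this block is a single edge $ty$, then $R$ is a link with $Q=R\setminus\{t\}$. Otherwise, by Lemma 1(b), one cycle contains all terminals of $R$. If there is just one, $R$ is a ring.

If there are several, the paths into which they split the cycle lie in distinct components of $H-T$, by Lemma 1(a). One of these components, $Q$, avoids $y$ and so lies in $R$. All edges from $Q$ to $T$ belong to the cycle. Thus $Q$ defines a link. ∎

An *operation* deletes a set $D$ of non-terminals and then does one of the following.

- **Removal.** Remove a set that contains a terminal, has in $G-D$ no neighbour or a single non-terminal neighbour $z$, and whose closed neighbourhood in $G-D$ induces a clean graph.
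- **Contraction.** Take a component $Q'$ of $G-D-T$ joined to $T$ by exactly two edges, ending in distinct terminals $t,t'$. Contract $Q'\cup\{t,t'\}$ to a new terminal $z$. If $t,t'$ are not wild and all $t$–$t'$ paths through $Q'$ have the same parity, add this parity to one edge of $z$, if there is one. Otherwise make $z$ wild.

We call $z$, if it exists, the *trace* of the operation. Each operation decreases $|T|$. If $X'$ is a solution of the resulting instance $G'$, then $X'\cup D$ is a solution of $G$. Indeed, a cycle of $G-D$ meeting a removed set stays in its closed neighbourhood, and contraction maps forbidden cycles to forbidden cycles.

**Lemma 4.** *Let $X$ be a minimum solution, and let $s$ belong to a piece $R$ of $G-X$ of weight $w$. Given $G$ and $s$, we can guess with $O(w+1)$ bits an operation such that*

(i) *$X\cap V(G')$ is a minimum solution of $G'$ and $\mathrm{opt}(G')=\mathrm{opt}(G)-|D|$;*

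(ii) *$|D|\ge w$;*

(iii) *only terminals of $R$ are removed or contracted.*

*Proof.* We first find the terminals of $R$. Temporarily give each terminal $t$ a new neighbour $t^+$, and join all these to a new sink. The connected set $R$ now has at most $w+4$ neighbours. By Proposition 1 we can guess a superset with at most $w+4$ neighbours that contains no $t^+$. It has at most $w+4$ terminals. We guess which belong to $R$, the kind of $R$, and, for a link, the edges between $Q$ and $T$. All case distinctions below are guessed as well.

Let $E$ denote the set of vertices that are deleted, removed or contracted. It suffices to ensure (iii) and
$$X\setminus E\text{ is a solution of }G',\qquad |X\cap E|\ge\max(|D|,w).\tag{2}$$
Then $\mathrm{opt}(G)\le\mathrm{opt}(G')+|D|\le|X\setminus E|+|D|\le|X|$, and equality gives (i) and (ii). For a removal, the first part of (2) is automatic. In every case below, $E$ contains the $w$ vertices counted by the weight, and (iii) is evident.

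*Stubs.* Delete $N_G(R)\cap X$ and remove $R$.

*Links.* Form $J$ from $G$ by redirecting the edges between $Q$ and $T$ so that they join $Q$ to a new vertex $r$, and identifying all terminals to a vertex $b$. Then $Q\cup\{r\}$ is a region with $w$ neighbours.

Suppose that the terminals of $R$ lie on no cycle of $H$. Use Proposition 1 to guess a region $Q'\cup\{r\}\supseteq Q\cup\{r\}$ with at most $w$ neighbours, and let $D$ be its neighbourhood. If $R$ has one terminal, remove it together with $Q'$. If $R$ has two, contract them with $Q'$. In the latter case a cycle through $z$ avoiding $X$ would expand through $Q$ to a cycle of $H$. So there is none, and (2) holds.

Otherwise $R$ has two terminals $t,t'$ on a cycle of $H$. They are not wild, and all $t$–$t'$ paths through $Q$ have the same parity. Choose the parities at $r$ so that the cycles through $r$ in $Q\cup\{r\}$ are even. By Lemma 1(c), the block of $r$ in $J[Q\cup\{r\}]$ is a core of $(Q\cup\{r\},\emptyset)$.

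- If the region is tight, Lemma 2 gives a region $Q'\cup\{r\}$ with $w$ neighbours. Delete them and contract $Q'\cup\{t,t'\}$. All $t$–$t'$ paths through $Q'$ have the parity of those through $Q$, so (2) holds.
- If it is not tight, Proposition 1 gives a region $Q'\cup\{r\}$ containing it with fewer than $w$ neighbours. Let $D$ consist of these and the neighbour $a$ of $t$ in $Q$. Remove $(Q'\setminus\{a\})\cup\{t'\}$. This is allowed, since the only edge of $G-D$ that can leave this set is the second edge of $t'$. Again $|D|\le w$.

*Rings.* Let $t$ be the terminal and $Y=N_H(R)$. Form $J$ by identifying all other terminals with a new vertex $b$ and flipping the parity of one edge at $r=t$. Then $R$ is a region with $d(R)\le w+1$. By Lemma 1(c), the block of $t$ in $H$ is a core of $(R,Y)$.

If $R$ is tight, take $(R',Y')$ from Lemma 2. Delete $D=N(R')\setminus Y'$ and remove $R'$. The graph $G[R'\cup Y']$ is clean and $|D|=w$. Since $Y'\cap N(R)\subseteq Y$, we have $N(R)\cap X\subseteq R'\cup D$.

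If $R$ is not tight, guess a region $R'\supseteq R$ with $d(R')\le w$. Let $a$ be a neighbour of $t$, and choose $D$ as follows.

- If $R'\cap X=\emptyset$, put $D=N(R')$. Then $|D|\le w$.
- If $R'$ meets $X$ and $N(R')\subseteq X$, put $D=N(R')\cup\{a\}$. Then $|D|\le|X\cap N[R']|$.
- Otherwise guess $z\in N(R')\setminus X$ and put $D=(N(R')\setminus\{z\})\cup\{a\}$. Then $|D|\le w$.

Remove $R'\setminus D$. In the first case this set lies in $H$. In the other two, its only terminal has lost an edge. So the removal is allowed, and (2) holds. ∎

Choosing a terminal afresh for each operation would cost $\log|T|$ bits each time. We avoid this by observing that new pieces can appear only at the trace.

**Lemma 5.** *A minimum solution can be guessed with $O(\mathrm{opt}(G)+|T|)$ bits.*

*Proof.* We keep a set of *active* vertices with the following invariant: for every minimum solution $X$ of the current instance, every piece of $G-X$ contains an active vertex. Initially the terminals are active.

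While there is a terminal, Lemma 3 guarantees an active vertex. Take the first one, $s$, and guess whether it lies in a piece for some minimum solution. If not, deactivate it. Otherwise apply Lemma 4 and activate the trace.

To check the invariant, let $R$ be a piece of $G'-X'$ for a minimum solution $X'$ of $G'$, and suppose that $R$ avoids the trace. By Lemma 4(i), $X'\cup D$ is a minimum solution of $G$. No piece has a terminal neighbour, so the edges incident with $R$ are the same in $G'-X'$ and in $G-(X'\cup D)$. Hence $R$ was already a piece and contains an active vertex.

There are at most $|T|$ operations and at most $2|T|$ deactivations. The weights sum to at most $\sum|D|=\mathrm{opt}(G)$. When no terminal remains, the union of the sets $D$ is a minimum solution. ∎

### 3.3 Reducing the Number of Terminals

Call a pendant set of $G$ *redundant* if it contains a terminal and its closed neighbourhood induces a clean graph. Redundant sets can be found in polynomial time. No minimum solution meets one, and removing one does not change the minimum solutions.

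Let $W$ be a solution. We call $G$ *reduced for $W$* if it has no redundant set, and no connected set $R$ satisfying all of the following:

- $R$ avoids $W$, contains a terminal, and has at least two vertices;
- $N(R)$ consists of two non-terminals $u,v$;
- $G[R\cup\{u\}]$ and $G[R\cup\{v\}]$ are clean.

**Lemma 6.** *In polynomial time we can compute an instance $G'$ such that $W\cap V(G')$ is a solution of $G'$, the instance is reduced for this solution, and every minimum solution of $G'$ is a minimum solution of $G$.*

*Proof.* We remove redundant sets and replace each set $R$ as above by a gadget. Such sets are found among the components of the graphs $G-\{u,v\}$. Let $J$ be the graph formed by the edges incident with $R$.

If $J$ is not clean, the gadget is an edge $uv$ together with a wild terminal adjacent to $u$ and $v$.

Suppose that $J$ is clean. Let $\Pi_0$ be the set of parities of its terminal-free $u$–$v$ paths. Let $\Pi_1$ be the set of parities of its other $u$–$v$ paths, where a path with a wild terminal contributes both parities.

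- If $|\Pi_1|=2$, the gadget is a wild terminal adjacent to $u$ and $v$.
- Otherwise it has an edge $uv$ of each parity in $\Pi_0$ and, if $\Pi_1=\{\alpha\}$, a path $u,t,v$ of parity $\alpha$ through a new non-wild terminal $t$.

The last gadget is clean. To see this, suppose that $\Pi_1\ne\emptyset$ and take a terminal-free $u$–$v$ path of parity $\beta$. A $u$–$v$ path with a terminal has a subpath through that terminal which meets the first path exactly in its ends. This subpath closes a cycle, which is odd since $J$ is clean. Rerouting along it shows $\beta+1\in\Pi_1$, so $\alpha\ne\beta$.

A set of non-terminals avoiding $R$ is a solution before the replacement exactly when it is one afterwards. If it contains $u$ or $v$, this follows from the third condition on $R$. Otherwise it follows from the choice of gadget. Finally, if a solution meets $R$, its vertices in $R$ can be exchanged for $u$. So the optimum is unchanged. Each step decreases the number of vertices. ∎

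For Lemmas 7 and 9, let $G$ be reduced for $W$, let $X$ be a solution disjoint from $W$, and put $U=X\cup W$. A set with at most one vertex in $U$ avoids $X$ or $W$, and so induces a clean graph. We therefore have the following property.

> $(*)$ If a connected set in $G-U$ contains a terminal and has at most two neighbours in $G$, none of them a terminal, then it is a single terminal with two distinct neighbours.

**Lemma 7.** *Any $p$ disjoint paths in $G-U$ contain at most $29p+12|U|$ terminals in total.*

*Proof.* Drop the ends that are terminals, losing at most $2p$ terminals. Let $T_0$ be the set of remaining terminals on the paths. Deleting $T_0$ splits the paths into subpaths. Extend these to disjoint connected subsets of $G-U-T_0$, one per subpath, whose union is maximal. Call these sets *cells*.

Every neighbour of a cell lies in a cell, in $T_0$ or in $U$. A cell is a *port* if it has a neighbour in $U$ or in a cell of another path.

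We first count ports. Let $Y\in\{X,W\}$, and consider the edges joining a cell to $Y$ or to a cell of another path. Choose a minimal set $F$ of such edges that touches every cell incident with one. After contracting the cells, $F$ is a forest by minimality.

In the graph formed by $F$ and the contracted paths, every cycle thus meets $T_0$. A theta in this graph would have two paths meeting $T_0$. It would lift to such a theta in the clean graph $G-(U\setminus Y)$, contrary to Lemma 1(a).

Now contract each path to one vertex. We obtain a loopless theta-free graph with $|F|$ edges and at most $p+|Y|$ vertices. Its nontrivial blocks are edges and cycles, so $|F|\le2(p+|Y|)$. Summing over both choices of $Y$, there are at most $8p+4|U|$ ports.

Next fix one path, and let $J$ be the clean graph induced by its cells and terminals. Consider a cell $K$ that is not a port and lies between consecutive terminals $t,t'$ of the path.

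Suppose that $t$ and $t'$ lie on a common cycle of $J$. An edge from $K$ to another cell would close a cycle containing exactly one of them, contrary to Lemma 1(b). Thus $N_G(K)=\{t,t'\}$, and $K\cup\{t,t'\}$ violates $(*)$. By Menger's theorem, some vertex therefore separates $t$ from $t'$ in $J$. It lies on the path between them, so it is a non-terminal of $K$.

Suppose that three consecutive inner cells of the path are not ports. Take such separating vertices $v$ and $v'$ in the first and third. The component of $J-\{v,v'\}$ containing the middle cell lies within these three cells and the two terminals between them. It contains both terminals, and its only neighbours in $G$ are $v$ and $v'$. This violates $(*)$.

A path with $q$ ports thus has at most $3q+2$ inner cells, and at most $3q+3$ terminals of $T_0$. The total is at most $3(8p+4|U|)+3p+2p$. ∎

A *petal* of $H=G-X$ is a pendant set $R$ with $N_H(R)=\{y\}$ that contains a terminal and all of whose terminals are adjacent to $y$.

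**Lemma 8.** *Let $X$ be a solution of any instance $G$, and let $H=G-X$. A pendant set of $H$ with neighbour $y$ has at most two terminals adjacent to $y$. Every petal $R$ is a piece of weight $|N_G(R)\cap X|$.*

*Proof.* A petal consisting of one vertex is a stub or a ring. In a larger pendant set, each terminal adjacent to $y$ has one edge to $y$ and one edge inside the set. Removing these terminals leaves a connected set $Q$. Three of them, or two of them and an edge from $y$ to $Q$, would give a theta contradicting Lemma 1(a).

So a petal is a ring if $y$ has a neighbour in $Q$, and a link otherwise. Its terminals have no neighbours in $X$, which gives the stated weight. ∎

**Lemma 9.** *If $G$ is reduced for $W$ and the solution $X$ is disjoint from $W$, then $G-X$ has disjoint petals that contain all but at most $560|U|$ terminals.*

*Proof.* Let $H=G-X$. Let $T_W$ be the set of terminals on paths of $H$ with two distinct ends in $W$. Define $T_X$ symmetrically in $G-W$. We first show that $|T_W|\le140|U|$.

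Let $B$ be a block of $H$ with a cycle through a terminal of $T_W$. A path between $w,w'\in W$ through that terminal enters and leaves $B$ at distinct vertices $u,v$, and every $w$–$w'$ path passes through both. By Lemma 1(b), one cycle contains all terminals of $B$. Join $\{u,v\}$ to it by two disjoint paths in $B$ and choose the arc with more terminals. This gives a $u$–$v$ path $P_B$ with at least half of the terminals of $B$.

The paths $P_B$ lie in different blocks, so they extend to a maximal spanning forest of $H$. Let $F$ be the union of the paths of this forest between vertices of $W$. It contains every $P_B$, and every terminal of $T_W$ that lies on no cycle. So it contains at least half of $T_W$.

All leaves of $F$ are in $W$. Deleting $W$ and the vertices of degree at least three leaves at most $2|W|$ disjoint paths in $G-U$, and loses no terminal. Lemma 7 gives $|T_W|\le140|U|$. The argument used only $(*)$ and the cleanness of $G-X$ and $G-W$, so also $|T_X|\le140|U|$.

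Let $t\notin T_W$ be a terminal. By Menger's theorem, $t$ lies in a connected set of $H$ that avoids $W$ and has at most one neighbour. If that neighbour is a terminal, add it to the set. Thus $t$ lies in a pendant set of $H$ avoiding $W$.

The union of two intersecting pendant sets is pendant: unless the second is contained in the first, it contains the neighbour of the first. Hence the maximal pendant sets of $H$ avoiding $W$ are disjoint and cover $T\setminus T_W$.

Let $R$ be one of them, and let $t\in R\setminus T_X$ be a terminal. By symmetry, $t$ lies in a pendant set $\tilde R$ of $G-W$ avoiding $X$. Let $K$ be the component of $G[R\cap\tilde R]$ containing $t$. Then
$$N_G(K)\subseteq N_H(R)\cup N_{G-W}(\tilde R).$$
Indeed, a neighbour in $W$ lies in the first set, a neighbour in $X$ lies in the second, and any other neighbour is outside $R$ or outside $\tilde R$. By $(*)$, $K=\{t\}$, and $t$ is adjacent to the unique vertex of $N_H(R)$.

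Consequently, if $R$ contains terminals but avoids $T_X$, it is a petal. If it meets $T_X$, then by Lemma 8 it has at most $|R\cap T_X|+2\le3|R\cap T_X|$ terminals. At most $|T_W|+3|T_X|\le560|U|$ terminals lie outside the petals. ∎

**Theorem 1.** *There is a deterministic algorithm that, in time $2^{O(k)}n^{O(1)}$, finds a solution of size at most $k$ of a given instance or reports that none exists. In particular, Subset Even Cycle Transversal can be solved within this bound.*

*Proof.* We use iterative compression. Start with the terminals and add the non-terminals one at a time. If an intermediate instance has no solution of size at most $k$, neither does the input. Otherwise such a solution, together with the next vertex, solves the next instance. So assume that we know a solution $W$ with $|W|\le k+1$, and that $\mathrm{opt}(G)\le k$. It suffices to guess a minimum solution with $O(k+1)$ bits.

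Choose a minimum solution whose intersection with $W$ is largest. Guess this intersection and delete it from $G$ and $W$. Every minimum solution of the remaining instance avoids $W$. This stays true after applying Lemma 6. Fix a minimum solution $X$ of the reduced instance and the petals given by Lemma 9. These are used only to describe the correct advice.

Initially all terminals are unmarked. Repeat the following steps.

1. Remove redundant sets exhaustively. If all remaining terminals are marked, stop.
2. Take the first unmarked terminal $t$ and guess whether it belongs to one of the fixed petals. If not, mark it. Otherwise apply Lemma 4 with $s=t$, and mark the new terminal if one is created.

We show inductively that Lemma 4 can always be applied to a piece of positive weight inside the fixed petal $R$ of $t$. By Lemma 4(i), the surviving part of $X$ is a minimum solution of the current instance. Let $y$ be the neighbour of $R$ in the original graph $G-X$. Since $\{t\}$ is not redundant, $t$ still has both edges, so $y$ is present.

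No earlier contraction involved terminals of $R$: it would have used two of them, and $R$ has at most two, including $t$. As $R$ had no terminal neighbour, no new terminal is adjacent to it. Hence the component containing $t$ of what remains of $R$ is a petal for the current solution. It has a neighbour in that solution, as otherwise it would be redundant. By Lemma 8 it is a piece of positive weight.

By Lemma 4, each operation lowers the optimum. So there are at most $k$ operations, and they use $O(k)$ bits in total. At most $560(2k+1)+k$ terminals are marked. The loop therefore uses $O(k+1)$ bits and leaves $O(k+1)$ terminals. Lemma 5 completes the solution with another $O(k+1)$ bits. Trying all advice strings and verifying the outputs gives the stated time.

For Subset Even Cycle Transversal, give each edge parity one. Subdivide each edge incident with $S$ by a non-wild terminal, giving its two halves parities zero and one. The forbidden cycles correspond exactly to the cycles of even length through $S$. ∎

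### 3.4 Backdoor Detection and Computing Answer-Sets

**Theorem 2.** *Given a disjunctive program $P$ and an integer $k$, one can deterministically find a deletion no-BEC-backdoor of size at most $k$, or report that none exists, in time $2^{O(k)}n^{O(1)}$.*

*Proof.* While some head has two atoms, one of them must be deleted, and we branch on which. This gives at most $2^k$ normal programs with correspondingly reduced budgets.

For a normal program $P$, take the negative vertices of $U_P$ as non-wild terminals. Give one edge at each terminal parity one and all other edges parity zero. Positive loops are irrelevant and are dropped. The forbidden cycles are exactly the bad even cycles. For a set $X$ of atoms, $U_{P-X}$ and $U_P-X$ have the same cycles. So the solutions are exactly the deletion no-BEC-backdoors, and Theorem 1 applies. ∎

**Theorem 3.** *Let $k$ be the size of a smallest deletion no-BEC-backdoor of a disjunctive program $P$. Given only $P$, one can deterministically list its answer-sets in time $2^{O(k)}n^{O(1)}$. The same bound holds for consistency, credulous and skeptical reasoning, and counting.*

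*Proof.* Find a smallest backdoor $X$ by running Theorem 2 with budgets $0,1,2,\dots$. The evaluation follows [5, 6]. For each truth assignment to $X$, the truth assignment reduct of $P$ is in no-BEC. It has at most one answer-set, computable in polynomial time [5, 12]. Every answer-set of $P$ is the union of such an answer-set and the atoms that the assignment makes true [5, Lemma 1]. This leaves at most $2^k$ candidates $M$.

For each candidate we check that $M$ is a model of $P^M$. To test minimality, we try each $X'\subseteq M\cap X$, making $X'$ true and making $X\setminus X'$ and all atoms outside $M$ false. Since $P-X$ is normal, the rules of $P^M$ become Horn clauses. Their least model, if there is one, shows whether $P^M$ has a model $M'\subsetneq M$ with $M'\cap X=X'$. Evaluation thus takes time $4^kn^{O(1)}$. ∎

## 4 Relationship between Target Classes

The classes no-C, no-BC and no-EC correspond to Feedback Vertex Set, Subset Feedback Vertex Set and Even Cycle Transversal. Single-exponential algorithms for these problems were already available [1, 7, 14]. The parameter of Theorem 2 is more general than all three.

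**Proposition 2.** *A smallest deletion no-BEC-backdoor is never larger than a smallest deletion backdoor to no-C, no-BC or no-EC. For every $m$ there is a program in no-BEC whose deletion backdoors to each of these three classes have size at least $m$.*

*Proof.* The three classes are contained in no-BEC. For the second statement, take $m$ disjoint copies of
$$\{a\leftarrow\neg b;\ b\leftarrow\neg c;\ c\leftarrow\neg a;\ d\leftarrow e;\ e\leftarrow f;\ f\leftarrow d\}.$$
Each copy has a bad cycle and an even cycle, but no cycle that is both. ∎

## 5 Conclusion

Deletion backdoors to no-BEC, the largest undirected target class of [5], can be found in single-exponential time. Detection and evaluation now have bounds of the same form. The underlying algorithm solves Subset Even Cycle Transversal without graph minor theory.

We claim no lower bound on the dependence on $k$. It would be interesting to obtain a small base for the exponential, and to decide whether the detection problem has a polynomial kernel.

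## References

1. Y. Aoike, T. Gima, T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, K. Kurita, Y. Otachi. An improved deterministic parameterized algorithm for cactus vertex deletion. arXiv:2012.04910.
2. J. Chen, Y. Liu, S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica* 55, 2009.
3. M. Cygan, M. Pilipczuk, M. Pilipczuk, J. O. Wojtaszczyk. Subset feedback vertex set is fixed-parameter tractable. *SIAM J. Discrete Math.* 27, 2013.
4. K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov, M. Wahlström. Almost consistent systems of linear equations. *SODA*, 2023.
5. J. K. Fichte. The good, the bad, and the odd: cycles in answer-set programs. arXiv:1205.3663, 2012.
6. J. K. Fichte, S. Szeider. Backdoors to tractable answer set programming. *Artificial Intelligence* 220, 64–103, 2015.
7. Y. Iwata, M. Wahlström, Y. Yoshida. Half-integrality, LP-branching, and FPT algorithms. *SIAM J. Comput.* 45, 2016.
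8. H. Jacob, T. Bellitto, O. Defrain, M. Pilipczuk. Close relatives (of Feedback Vertex Set), revisited. arXiv:2106.16015, 2021.
9. B. M. P. Jansen, S. K. Roy. On the parameterized complexity of multiway near-separator. arXiv:2310.04332, 2023.
10. N. Kakimura, K. Kawarabayashi. Fixed-parameter tractability for subset feedback set problems with parity constraints. *Theoret. Comput. Sci.* 576, 2015.
11. N. Kakimura, K. Kawarabayashi, Y. Kobayashi. Erdős–Pósa property and its algorithmic applications: parity constraints, subset feedback set, and subset packing. *SODA*, 2012.
12. F. Lin, X. Zhao. On odd and even cycles in normal logic programs. *AAAI*, 2004.
13. D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.* 351, 2006.
14. P. Misra, V. Raman, M. S. Ramanujan, S. Saurabh. Parameterized algorithms for even cycle transversal. *WG*, 2012.
15. B. Reed, K. Smith, A. Vetta. Finding odd cycle transversals. *Oper. Res. Lett.* 32, 2004.
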